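\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Localized community detection in scale-free geometric graphs:\\ the critical exponent for the maximum norm in dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a community must be before it can be detected in a network that is scale-free and clustered everywhere. The null model is the geometric inhomogeneous random graph on $n$ vertices, with the maximum norm in dimension $d\ge2$, degree exponent $\tau\in(2,3)$, and a soft connection rule with finite decay exponent $\gamma\ge\min\{\tau-1,1+1/d\}$. Under the alternative, the positions in a box of volume $k=o(n)$ follow a fixed smooth non-uniform profile, and the connection rule is corrected to preserve the degrees. Weights are observed and positions are hidden. We prove that the critical size for detection is $k=(\log n)^{1/\zeta+o(1)}$, where
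\[
\zeta=\max\Big\{3-\tau,\ \ 1-\frac{2(\tau-2)}{1+2d(\tau-2)},\ \ 1-\frac{2}{3d}\Big\}<1 .
\]
Above this size, the Kullback--Leibler divergence between the two models is $k^{\zeta+o(1)}$. For the lower bound, we break the community along a hierarchy of cracks and reassemble it with uniform density. For the upper bound, we give an exhaustive-search test that compares the lengths of parallel geodesics and tolerates such cracks.
\end{abstract}

\section{Introduction}
Before searching a network for communities, one would like to know whether it has any. The answer depends on the null model. Real networks tend to combine heavy-tailed degrees with high clustering, and a standard model with both features is the \emph{geometric inhomogeneous random graph} (GIRG) \cite{BKL}. Each vertex has a weight and a position in a torus, and heavy or nearby vertices are more likely to be adjacent.

Bet, Michielan and Stegehuis \cite{BMS} proposed to define a community through its geometry. They plant a GIRG on $k$ vertices in a non-geometric scale-free graph, with a correction factor intended to keep the degrees unchanged. A weighted triangle count then detects the community as soon as $k\to\infty$. This works because low-weight vertices outside the community form almost no triangles. It leaves open what happens when the rest of the network is as clustered as the community.

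In this paper the null model is itself a GIRG. In that setting, communities are commonly modelled as regions where the latent positions are denser, and are called \emph{soft communities} \cite{ZBBK}. Garc\'ia-P\'erez, Serrano and Bogu\~n\'a \cite{GSB} found in simulations on the circle that, once the degrees are corrected, such communities leave almost no trace in the degree distribution or the clustering spectrum. We ask how much evidence they leave in the whole graph.

Two answers suggest themselves. The community alters the geometry around each of its $k$ vertices, so the evidence could be of order $k$, as it is when the positions are observed. Or the evidence could be limited by the number of edges that must be cut to take the community apart, which is $k^{\max\{3-\tau,\,1-1/d\}+o(1)}$ in our parameter range. The first answer is always wrong, and the second is right only for $\tau\le 2+1/(2d)$.

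We use the maximum norm and the soft connection rule of \cite{BMS}, with $d\ge2$ and $\min\{\tau-1,1+1/d\}\le\gamma<\infty$. The weights are observed and the density profile is fixed and smooth. In this setting we prove the following.
\begin{itemize}
\item The critical community size is $(\log n)^{1/\zeta+o(1)}$, with $\zeta$ as in the abstract. Below it every test is asymptotically powerless. Above it there is an asymptotically powerful test that does not need to know the profile. The exponent has phase transitions at $\tau=2+1/(2d)$ and $\tau=2+1/d$.
\item For all larger $k=o(n)$, the divergence between the two models is $k^{\zeta+o(1)}$, and the optimal type-I error is $\exp(-k^{\zeta+o(1)})$.
\item The same critical size governs whether one can output a set of at most $k$ vertices that meets the community.
\end{itemize}

\subsection{Related literature}
Most results on detecting a small community use a non-geometric null model. This is the case for planted dense subgraphs \cite{ACV,BCHV}, for \cite{BMS}, and for the recent work on a high-dimensional geometric graph hidden in an Erd\H{o}s--R\'enyi graph \cite{BLY,SOH}. The botnet problem \cite{BBCH,DBO} has a geometric null model, but its planted vertices ignore the geometry, which changes their neighborhoods. In geometric block models \cite{ABS}, including a recent scale-free version \cite{BL}, the positions are observed and the labels are independent of them. Recovering positions or a sampling density from a geometric graph is studied in \cite{DDHM,PBGKL}. We know of no earlier detection threshold for degree-corrected soft communities. The exponents $3-\tau$ and $1-1/d$ are familiar from separators \cite{BKL} and cluster-size decay \cite{JKM} in GIRGs. The other two branches of $\zeta$ appear to be new.

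Several ideas in our proofs come from elsewhere. The balance between stretching and cracking goes back to Griffith \cite{Gri}. Maps whose gradient is prescribed at the price of jumps appear in \cite{Alb,DPO}. Our treatment of damaged regions is a discrete form of Lipschitz truncation \cite{AF}. We also use a truncated second moment, as in \cite{ACV}, and bias reduction by polynomial approximation, as in \cite{LNS}.

\subsection{Structure of the paper}
Section~\ref{sec:model} defines the two hypotheses. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses them. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs and analyzes the test.

\paragraph{Notation.} We write $P_0$ and $P_1$ for the laws of the observation under the two hypotheses, $A_{ij}$ for the edge indicators, and $e_1,\dots,e_d$ for the coordinate vectors. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $k$. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\ll g$ if $f=o(g)$. An event holds with high probability (w.h.p.) if its probability tends to one.

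\section{Model}\label{sec:model}
Fix an integer $d\ge2$ and constants $\tau\in(2,3)$, $w_0>0$, $\theta\in(0,1)$ and $\gamma$.

\begin{assumption}\label{ass:gamma}
$\min\{\tau-1,\,1+1/d\}\le\gamma<\infty$.
\end{assumption}

Every finite $\gamma\ge3/2$ qualifies. Let $\mathcal X$ be the $d$-dimensional torus of volume $n$, with the maximum norm $\|\cdot\|$. The vertex set is $[n]$, and the weights are i.i.d.\ with $\mathbb P(w_i>t)=(t/w_0)^{1-\tau}$ for $t\ge w_0$.

\paragraph{Null model.} Under $H_0$, the positions $x_i$ are i.i.d.\ uniform on $\mathcal X$ and independent of the weights. Given weights and positions, edges are independent, with probabilities
\begin{equation}\label{eq:null}
p_{ij}=\theta\min\Big(\frac{w_iw_j}{\|x_i-x_j\|^d},1\Big)^\gamma .
\end{equation}
Up to a rescaling of space and weights, this is the rule used inside the community in \cite{BMS}.

\paragraph{Alternative model.} Let $k\to\infty$ with $k=o(n)$, and put $R=k^{1/d}$. The shape of the community is described by a profile $\varrho$ that does not depend on $n$.

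\begin{assumption}\label{ass:profile}
The function $\varrho:\mathbb R^d\to(0,\infty)$ is continuously differentiable and not constant. It equals $1$ outside $[0,1]^d$, and $\int_{[0,1]^d}\varrho=1$.
\end{assumption}

Set $\rho(x)=\varrho(x/R)$ on $[0,R]^d$ and $\rho=1$ on the rest of $\mathcal X$. Under $H_1$, the positions are i.i.d.\ with density $\rho/n$. The community is $V_C=\{i:x_i\in[0,R]^d\}$, which has expected size $k$. The edge probabilities are
\begin{equation}\label{eq:alt}
p_{ij}=\theta\min\Big(\frac{w_iw_j}{D(x_i,x_j)^d},1\Big)^\gamma,\qquad D(x,y)=\|x-y\|\sqrt{\lambda(x)\lambda(y)},\qquad \lambda=\rho^{1/d}.
\end{equation}
Taking $\rho\equiv1$ gives back $H_0$.

\paragraph{Correction factor.} The factor $\sqrt{\lambda(x)\lambda(y)}$ compensates for the change in density. A vertex of fixed weight $w$ at position $x$ has expected degree
\[
(1+o(1))\,\theta\, w\,\mathbb E[w_1]\int_{\mathbb R^d}\min(\|v\|^{-d},1)^\gamma\dd v
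\]
under both hypotheses, uniformly in $x$. This follows by substituting $v=\lambda(x)(y-x)/(ww')^{1/d}$ for a neighbor of weight $w'$ at $y$, and using dominated convergence. Without the factor, the degrees would be multiplied by $\rho(x)$.

\paragraph{Observed data.} As in \cite{BMS}, we observe the graph $G$ and the weights, but not the positions. The law $P_1$ of $(G,w)$ does not change if the community is translated on the torus.

\section{Main results}\label{sec:results}
Assumptions~\ref{ass:gamma} and~\ref{ass:profile} are in force from now on, together with $d\ge2$, $k\to\infty$ and $k=o(n)$. The \emph{risk} of a test $\psi(G,w)\in\{0,1\}$ is $P_0(\psi=1)+P_1(\psi=0)$. A sequence of tests is \emph{asymptotically powerful} if its risk tends to $0$, and \emph{asymptotically powerless} if its risk tends to $1$. Define
\begin{equation}
\sigma=d(\tau-2),\qquad \nu=\min\Big\{\sigma,\ \frac{2\sigma}{1+2\sigma},\ \frac23\Big\},\qquad \zeta=1-\frac\nu d .
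\end{equation}
Thus $k^\zeta=kR^{-\nu}$. The three terms attain the minimum for $\sigma\le1/2$, for $1/2\le\sigma\le1$ and for $\sigma\ge1$, respectively.

\subsection{Detection}
\begin{thm}\label{thm:detect}
Fix $\varepsilon>0$.
\begin{enumerate}[(i)]
\item If $k\le(\log n)^{1/\zeta-\varepsilon}$, then every sequence of tests is asymptotically powerless.
\item If $k\ge(\log n)^{1/\zeta+\varepsilon}$, then there is an asymptotically powerful sequence of tests that does not depend on $\varrho$.
\end{enumerate}
\end{thm}

For example, the parameters $d=2$, $\tau=5/2$, $\gamma=5$ used in the simulations of \cite{BMS} give the critical size $(\log n)^{3/2+o(1)}$. If the positions were observed, counting points in boxes would succeed for all $k\gg\log n$.

The next result measures the evidence left by any larger community, including those of polynomial size.

\begin{thm}\label{thm:evidence}
Suppose that $k\ge(\log n)^{1/\zeta+\varepsilon}$ for some fixed $\varepsilon>0$. Then
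\[
\KL(P_1\|P_0)=k^{\zeta+o(1)}\qquad\text{and}\qquad \inf_{\psi:\,P_1(\psi=1)\ge1/2}P_0(\psi=1)=\exp\big(-k^{\zeta+o(1)}\big).
\]
\end{thm}

\subsection{Identification}
A weak form of identification has the same critical size.

\begin{thm}\label{thm:identify}
Fix $\varepsilon>0$ and assume $H_1$.
\begin{enumerate}[(i)]
\item If $k\le(\log n)^{1/\zeta-\varepsilon}$, then every estimator $\hat V(G,w)\subseteq[n]$ with $|\hat V|\le n^{1/5}$ is w.h.p.\ disjoint from $V_C$.
\item If $k\ge(\log n)^{1/\zeta+\varepsilon}$, then some estimator with $|\hat V|\le k$ meets $V_C$ w.h.p.
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec:discussion}
\paragraph{The three regimes.} The following picture guides both proofs. To explain a graph drawn from $H_1$, the null model must place its vertices with uniform density while changing few edge lengths. Cut the community into cubes of side $hR$. Each cube can be made uniform with relative distortion $h$, at a cost of $h^2$ per vertex in log-likelihood. Adjacent cubes then fit together only up to cracks of width $h^2R$. There are about $r^{-\sigma}$ edges of length $r$ per vertex, and three kinds of edges suffer:
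\begin{itemize}
\item edges as long as the community, at cost $R^{-\sigma}$ per vertex;
\item edges as long as the cracks are wide, at cost $h(h^2R)^{-\sigma}$;
\item edges of unit length that cross a crack, at cost $1/(hR)$.
\end{itemize}
The best choice of $h$ gives a total cost of $R^{-\nu}$ per vertex, and each kind of edge accounts for one regime.

\paragraph{The test.} In the maximum norm, all paths between two points whose steps stay close to the direction $e_1$ have the same length. Under $H_1$, a path through a denser region is longer. Our test estimates this difference on many closed loops, using short edges. It uses longer edges to check that no crack could explain the difference.

\paragraph{Computational complexity.} The test searches exhaustively for a suitable set of vertices. We do not know whether the exponent $\zeta$ can be reached in polynomial time.

\paragraph{Other models.} The lower bounds remain valid when the weights are hidden, and their proof works for every norm. The test uses the weights, the maximum norm and two coordinate directions. We do not determine the exponent for the Euclidean norm, for $d=1$, or for the threshold rule $\gamma=\infty$.

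\section{Lower bounds: proofs}\label{sec:lower}
\subsection{Breaking and reassembling the community}
In this subsection we measure lengths in units of $R$, so that the community occupies $[0,1]^d$ and $\rho=\varrho$. The side of the torus then tends to infinity. For a map $F$ of the torus to itself, put
\[
\Delta(x,y)=\log\frac{D(x,y)}{\|F(x)-F(y)\|},\qquad \delta(x,y)=\min\{\|x-y\|,\|F(x)-F(y)\|\},
\]
and
\[
I(t)=\iint_{t/2<\delta(x,y)\le t}\min\{1,\Delta(x,y)^2\}\dd x\dd y .
\]

\begin{lemma}\label{lem:map}
There are constants $H\in\mathbb N$ and $C$ with the following property. For every sufficiently small $h=2^{-J}$ there is a map $F$, bijective up to null sets, that sends $\varrho\dd x$ to Lebesgue measure, is the identity outside $\Lambda=[0,H]^d$, and satisfies
\[
I(t)\le Ct^d\big(h^2+\omega(t)\log(2/t)\big)\quad(t\le1),\qquad I(t)\le Ct^d\quad(t>1),
\]
where $\omega(t)=\min\{\sqrt t,\,t/h\}$.
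\end{lemma}

\begin{proof}
Write $h_j=2^{-j}$. Summing two geometric series gives
\begin{equation}\label{eq:omega}
\sum_{j=0}^J\min\{h_j,t/h_j\}\le C\omega(t),\qquad t\le1.
\end{equation}

\noindent\textbf{Part A: the map on the community.}
For a dyadic cube $Q\subseteq[0,1]^d$ of side $h_j$, which we say has level $j$, let $\lambda_Q^d$ be the average of $\varrho$ over $Q$. Since $\log\varrho$ is Lipschitz, there is a constant $C_0$ such that $\lambda_{Q'}\le\lambda_Qe^{C_0h_j/2}$ for each of the $2^d$ children $Q'$ of $Q$. To each $Q$ of level $j\le J$ we assign an axis-parallel cube $Q^*$ of side
\[
\lambda_Q\,h_j\,e^{C_0(h_j-h)} .
\]
Fix an integer $H>e^{C_0}$ and place the level-zero cube $Q^*$ inside $\Lambda$. Given $Q^*$, center the cube $(Q')^*$ of each child in the corresponding orthant of $Q^*$. It fits by the choice of $C_0$.

Let $U_j$ be the union of the cubes $Q^*$ of level $j$, and let $U_{-1}=\Lambda$. These sets are nested and $|U_j|=e^{dC_0(h_j-h)}$ for $j\ge0$. Hence
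\begin{equation}\label{eq:gaps}
|U_J|=1,\qquad |U_{j-1}\setminus U_j|\le Ch_j .
\end{equation}

Let $Q$ have level $J$. Rescaled to the unit cube, $\varrho/\lambda_Q^d$ becomes a probability density $f$ with $\|f-1\|_{C^1}=O(h)$. Consider the Rosenblatt map \cite{Ros}, whose $a$th coordinate is the conditional distribution function under $f$ of the $a$th coordinate given the earlier ones. It is a bijection of the unit cube that sends $f$ to the uniform density. Each of its coordinates is a ratio of two integrals of $f$, so its derivative is the identity plus $O(h)$. We define $F:Q\to Q^*$ by rescaling this map. It sends $\varrho\dd x$ to Lebesgue measure, and $\Delta=O(h)$ on $Q\times Q$.

Now let $Q$ have any level $j$, let $x\in Q$, and follow the chain of dyadic cubes from $Q$ down to $x$. Each step from the center of a cube to the center of its child is multiplied by $\lambda_Q+O(h_j)$ in the image. The steps have total length $O(h_j)$. So on $Q$, the map $F$ is within $O(h_j^2)$ of a translate of $x\mapsto\lambda_Qx$, and
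\begin{equation}\label{eq:affine}
\big|D(x,y)-\|F(x)-F(y)\|\big|\le Ch_j^2,\qquad x,y\in Q.
\end{equation}

\noindent\textbf{Part B: filling the cracks.}
Up to a null set, $\Lambda\setminus U_J$ is the union of the maximal dyadic cubes of side at most $1$ that it contains. Their total volume is $H^d-1$, which is also the volume of $\Lambda\setminus[0,1]^d$. Place translates of these cubes at dyadic positions in $\Lambda\setminus[0,1]^d$, in order of decreasing size. At each stage the uncovered set is a nonempty union of dyadic cubes of the current size, so there is always room. By volume, the translates cover $\Lambda\setminus[0,1]^d$ up to a null set. We call them \emph{fillers}, and let $F$ translate each filler back. Since $\varrho=1$ on the fillers, $F$ has the required push-forward. In particular $F$ and $F^{-1}$ change volumes by bounded factors.

Let $V(a)$ be the total volume of the fillers of side at most $a$. If $a<1$, then by maximality their images lie within distance $2a$ of $U_J$. A point of $U_{j-1}\setminus U_j$ with this property lies within $2a$ of the boundary of a level-$j$ cube $Q^*$, and such points have volume $O(a/h_j)$. By \eqref{eq:gaps} and \eqref{eq:omega}, $V(a)\le C\omega(a)$. This bound also holds for $a=1$. Since $\omega(a)/a$ is non-increasing, the points within distance $t$ of the boundary of their own filler have volume at most
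\begin{equation}\label{eq:filler}
V(t)+C\sum_{t<a\le1,\ a\text{ dyadic}}\frac ta\,V(a)\le C\omega(t)\log(2/t).
\end{equation}

\noindent\textbf{Part C: the distortion.}
For each $x$, the set $\{y:\delta(x,y)\le t\}$ has volume $O(t^d)$. Also $\Delta=0$ if both points lie outside $\Lambda$ or in the same filler. This gives the bound for $t>1$. For $t\le1$, the remaining pairs with $t/2<\delta\le t$ are of four kinds.
\begin{itemize}
\item Exactly one point lies outside $\Lambda$. It is then within $t$ of $\Lambda$, so these pairs contribute $O(t^{d+1})$. Note that $t\le\omega(t)$.
\item One point lies in a filler that does not contain the other. It is then within $t$ of the boundary of that filler, and \eqref{eq:filler} applies.
\item Both points lie in the same cube of level $J$. These pairs contribute $O(t^dh^2)$.
\item For some $1\le j\le J$, the points lie in the same cube of level $j-1$ and in different cubes of level $j$. Then $x$ is within $t$ of the boundary of its level-$j$ cube $Q$, or $F(x)$ is within $t$ of the boundary of $Q^*$. These pairs therefore have measure $O(t^d\cdot t/h_j)$. By \eqref{eq:affine}, $|\Delta|\le Ch_j^2/t$. They contribute at most $Ct^d\min\{t/h_j,h_j\}$.
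\end{itemize}
Summing the last bound over $j$ with \eqref{eq:omega} completes the proof.
\end{proof}

\subsection{The divergence}
Take $F$ from Lemma~\ref{lem:map} with $h\asymp R^{-\nu/2}$. Put $u_i=x_i$ under $H_0$ and $u_i=RF(x_i/R)$ under $H_1$. Let $\tilde P_0$ and $\tilde P_1$ be the resulting laws of $(G,w,u)$. The pair $(w,u)$ has the same law under both.

\begin{prop}\label{prop:KL}
$\KL(P_1\|P_0)\le\KL(\tilde P_1\|\tilde P_0)\le Ck^\zeta(\log k)^5$.
\end{prop}

\begin{proof}
The first inequality is the data-processing inequality. Put $\bar\sigma=\min\{\sigma,1\}$ and $a=1+\bar\sigma/d$. By Assumption~\ref{ass:gamma}, $a\le\min\{\gamma,\tau-1\}$. Hence, for $r\ge2$,
\begin{equation}\label{eq:pbar}
\mathbb E\min\Big(\frac{w_1w_2}{r^d},1\Big)^\gamma\le Cr^{-da}\big(\mathbb E\min(w_1,r^d)^a\big)^2\le Cr^{-d-\bar\sigma}\log^2r .
\end{equation}

Given $(w,u)$, the edges are independent under both laws. Consider two vertices with positions $Rx$ and $Ry$ under $H_1$. Let $p$ and $q$ be their edge probabilities under $\tilde P_1$ and $\tilde P_0$, and let $\kl(p,q)$ be the divergence between the two Bernoulli laws. We have $p,q\le\theta<1$ and $|\log(p/q)|\le d\gamma|\Delta|$. If $|\Delta|\le1$, then
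\[
\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}\le Cp\Delta^2 .
\]
In every case $\kl(p,q)\le p\log(1/q)+Cq$. Moreover $\log(1/q)\le C\log(R(2+\delta))$, because $\|F(x)-F(y)\|\le\delta+2H$. Therefore
\[
\kl(p,q)\le C(p+q)\log(R(2+\delta))\min\{1,\Delta^2\}.
\]
We average over the weights with \eqref{eq:pbar} and sum over pairs of vertices to obtain
\[
\KL(\tilde P_1\|\tilde P_0)\le Ck^2\sum_{t\in2^{\mathbb Z}}I(t)\,(1+Rt)^{-d-\bar\sigma}\log^3(R(2+t)).
\]
Insert the bounds of Lemma~\ref{lem:map}. The terms decay geometrically for $t<1/R$ and for $t>1$, so the right side is at most
\[
Ck(\log k)^5\Big(h^2+\max_{1/R\le t\le1}\omega(t)(Rt)^{-\bar\sigma}\Big).
\]
The maximum is attained at $t=1$, $t=h^2$ or $t=1/R$. The three values are $R^{-\bar\sigma}$, $h^{1-2\bar\sigma}R^{-\bar\sigma}$ and $1/(hR)$. They are $O(R^{-\nu})$ because $\nu\le\bar\sigma$, $\nu\le2\bar\sigma/(1+2\bar\sigma)$ and $\nu\le2/3$, respectively.
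\end{proof}

\subsection{Hiding the location}
\begin{proof}[Proof of Theorems~\ref{thm:detect}(i) and~\ref{thm:identify}(i)]
Translate the community, together with $F$, to each point of a regular grid with $M=\lfloor n^{1/(2d)}\rfloor^d\asymp\sqrt n$ points. This gives translates $\Lambda_1,\dots,\Lambda_M$ of $R\Lambda$, at mutual distance at least $\frac12n^{1/(2d)}$. It also gives laws $\tilde P^{(1)},\dots,\tilde P^{(M)}$ of $(G,w,u)$, each with marginal $P_1$.

Let $Z_a=\mathrm d\tilde P^{(a)}/\mathrm d\tilde P_0$. Let $\mathcal E_a$ be the event that $Z_a\le\sqrt M$ and $\sum_{i:u_i\in\Lambda_a}w_i\le k^2$. Under $\tilde P^{(a)}$ this sum has mean $O(k)$. By Proposition~\ref{prop:KL}, $(\log Z_a)_+$ has mean at most $\KL(\tilde P_1\|\tilde P_0)+1=o(\log M)$. Markov's inequality gives $\tilde P^{(a)}(\mathcal E_a)\to1$.

Let $a\ne b$. Given $(w,u)$, write $p^a_{ij}$ and $q_{ij}$ for the edge probabilities under $\tilde P^{(a)}$ and $\tilde P_0$. They agree unless $u_i$ or $u_j$ lies in $\Lambda_a$. For pairs joining $\Lambda_a$ to $\Lambda_b$ we have $p^a_{ij}\asymp p^b_{ij}\asymp q_{ij}\le Cw_iw_j/\sqrt n$. If both boxes have total weight at most $k^2$, it follows that
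\[
\tilde E_0[Z_aZ_b\mid w,u]=\prod_{i<j}\Big(1+\frac{(p^a_{ij}-q_{ij})(p^b_{ij}-q_{ij})}{q_{ij}(1-q_{ij})}\Big)\le\exp(Ck^4/\sqrt n)=1+o(1).
\]
Under $\tilde P_0$, the variable $M^{-1}\sum_aZ_a\mathbf 1_{\mathcal E_a}$ thus has mean $1-o(1)$ and second moment at most $M^{-1/2}+1+o(1)$. It tends to $1$ in $L^2$, so $M^{-1}\sum_aZ_a\to1$ in $L^1$. Taking marginals, the total variation distance between $P_0$ and $P_1$ tends to zero. This proves Theorem~\ref{thm:detect}(i).

The set $\{u_i:i\in\hat V\}$ meets at most $n^{1/5}$ of the boxes. Therefore the probability that $\hat V$ meets $V_C$ is at most
\[
\frac1M\sum_a\tilde P^{(a)}\big(u_i\in\Lambda_a\text{ for some }i\in\hat V\big)\le o(1)+\frac{\sqrt M\,n^{1/5}}{M}=o(1).\qedhere
\]
\end{proof}

\section{The loop test: proofs}\label{sec:upper}
\subsection{Definition of the test}
Fix a small $\eta>0$ and put
\[
K=k^\eta,\qquad \kappa=K^{-1/2},\qquad r_0=K^{(4d+12)/(d-\sigma)} .
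\]
In expressions $K^{O(1)}$, the exponent is bounded in terms of $d$ and $\tau$ only. Other constants may depend on $\eta$. Choose a multiple $L$ of $r_0$, and define $b$, by
\[
L\asymp\begin{cases}R/K^2,&\sigma\le1/2,\\ R^{1-\nu/2},&1/2<\sigma<1,\\ Kr_0R^{2/3},&\sigma\ge1,\end{cases}
\qquad\qquad b=\frac{L^2}{KR}.
\]
Let $r_1=r_0$ if $\sigma\ge1$. Otherwise let $r_1$ be the largest number of the form $2^jr_0$ that is at most $b$. For small $\eta$ and large $k$, substitution in each of the three cases gives
\begin{equation}\label{eq:scales}
r_0\ll b\ll L=O(R/K^2),\qquad \frac{b^2}{Lr_0}\ge K,\qquad \min\Big\{\frac{L^2}{R^2},\frac{r_1^{1-\sigma}}{L}\Big\}\ge K^{-O(1)}R^{-\nu}.
\end{equation}
In the middle case we use the identity $(1-\nu)(1-\sigma)-(1-\nu/2)=-\nu$.

\paragraph{Sites and loops.} A \emph{site} is a pair $s=(r,z)$ with \emph{scale} $r\in\{r_0,2r_0,4r_0,\dots,r_1\}$ and with $z\in r\mathbb Z^d$, $\|z\|\le2R/K$. Sites of scale $r_0$ are called \emph{base sites} and are denoted by $z$ alone.

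Let $v_\pm=r_0(2e_1\pm e_2)$. The \emph{loop} with corner $z$ consists of two paths from $z$ to $z+4Le_1$. The upper path takes $L/r_0$ steps $v_+$ and then $L/r_0$ steps $v_-$. The lower path takes the steps $v_-$ first. We call the steps \emph{links}. We use all loops inside $\{\|z\|\le R/K\}$ with corner in $r_0\mathbb Z\times3L\mathbb Z\times(r_0\mathbb Z)^{d-2}$. Their number $N$ satisfies
\begin{equation}\label{eq:N}
K^{-O(1)}k/L\le N\le k .
\end{equation}
Two of these loops can meet only if one is a translate of the other along $e_1$. Between consecutive heights, a loop has one link parallel to $v_+$ and one parallel to $v_-$. Hence no two loops share a link, and each base site lies on at most two loops.

\paragraph{Classes of vertices.} We split $[n]$ by residue modulo $4$ into \emph{connectors}, \emph{heavy markers}, \emph{light markers} and \emph{probes}. For disjoint sets $S,S'$, let $\hat p(S,S')$ and $p(S,S')$ be the averages of $A_{ij}$ and of $p_{ij}$ over $S\times S'$. Put
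\[
W_r=(r/4)^{d/2},\qquad m_r=\big\lceil K^{-d-2}r^{(d-\sigma)/2}\big\rceil\ge K^4 .
\]
A \emph{run} of the test has four steps, which look at disjoint sets of vertex pairs.

\paragraph{Step 1: the anchor.} Choose a connector $o$. Consider paths from $o$ of length at most $2\log_2k$ on which all weights are at most $k$ and all vertices but the last are connectors. Let $S_o$ be the set of their endpoints. The run fails if $|S_o|>e^K$.

\paragraph{Step 2: the scaffold.} A \emph{scaffold} assigns to each site $s=(r,z)$ two subsets of $S_o$:
\begin{itemize}
\item a set $B_s$ of $m_r$ heavy markers with weights in $[W_r,(1+1/K)W_r]$;
\item a set $B_s'$ of $m_r$ light markers with weights in $K^{-d}\,[W_r,(1+1/K)W_r]$.
\end{itemize}
All these sets must be disjoint, and they must satisfy
\begin{align}
&\hat p(B_s,B'_s)\ge\theta-1/K,\label{eq:inner}\\
&\Big|\hat p(B_s,B_{s'})-\theta\Big(\frac{W_rW_{r'}}{\|z-z'\|^d}\Big)^\gamma\Big|\le\kappa\label{eq:outer}
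\end{align}
for all $s=(r,z)$ and all $s'=(r',z')$ with $r'\in\{r/2,r\}$ and $0<\|z-z'\|\le16r$.

Choose a \emph{seed}, that is, sets $B_s,B_s'\subseteq S_o$ of size $m_{r_0}$ for the base sites $0,r_0e_1,\dots,r_0e_d$. There are at most $\exp(K^{O(1)})$ seeds. Take the lexicographically first scaffold that extends the seed. The run fails if there is none.

\paragraph{Step 3: the probes.} Let $\Phi$ and $m_*$ be the polynomial and the integer from Lemma~\ref{lem:poly}, with $g=d\gamma$ and $\ell=\lceil2/(d\eta)\rceil$. Note that $\kappa^\ell\le1/R$. A probe $i\in S_o$ is \emph{attached} to a base site $z$ if $w_i\in[W_{r_0},2W_{r_0}]$ and $\hat p(\{i\},B'_z)\ge\theta/2$. For each base site on a loop, select the first $m_*$ attached probes, and call the first of them the \emph{lead probe}. The run fails if there are too few, or if some probe is selected twice.

\paragraph{Step 4: the loops.} For a link from $z$ to $z'$, let $i$ and $j$ range over the probes selected at $z$ and at $z'$. Estimate the length of the link by
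\[
\hat D=2r_0\big(1+\Phi((a_{ij}))\big),\qquad a_{ij}=\frac{A_{ij}}\theta\Big(\frac{(2r_0)^d}{w_iw_j}\Big)^\gamma .
\]
For a loop $\Gamma$, let $Y_\Gamma$ be the sum of $\hat D$ along the upper path minus the sum along the lower path. The run \emph{succeeds} if $Y_\Gamma\ge b$ for every loop.

\medskip
The \emph{loop test} rejects $H_0$ if the run succeeds for some anchor and some seed.

Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability given the weights, the positions and all edges other than those between two probes. Under $\mathbb P'$, the estimates $\hat D$ of a run are independent and bounded by $Cr_0$. So the $Y_\Gamma$ are independent, and Hoeffding's inequality with \eqref{eq:scales} gives
\begin{equation}\label{eq:hoeffding}
\mathbb P'\big(|Y_\Gamma-\mathbb E'Y_\Gamma|\ge b/2\big)\le\exp\big(-cb^2/(Lr_0)\big).
\end{equation}

\subsection{What a scaffold says about the positions}
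A \emph{check} is an unordered pair $\{S,S'\}$ of disjoint sets of markers in $S_o$, each of size at least $K^4$. Its \emph{cost} is $|S||S'|/K^2$. It is \emph{accurate} if $|\hat p(S,S')-p(S,S')|\le1/K$. The checks of a scaffold are those appearing in \eqref{eq:inner} and \eqref{eq:outer}. They involve disjoint sets of vertex pairs.

The lemmas of this subsection hold under both hypotheses. Since $k=o(n)$, we may treat any set of diameter $O(R)$ in $\mathcal X$ as a subset of $\mathbb R^d$.

\begin{lemma}\label{lem:checks}
Condition on the weights, the positions and the edges at connectors, and fix $o$ with $|S_o|\le e^K$. Then all checks are accurate w.h.p. Moreover, for $E>0$, the probability that some scaffold has inaccurate checks of total cost at least $E$ is at most $2e^{-E}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a check of cost $\chi$ is inaccurate with probability at most $2e^{-2\chi}$. Summing over all checks,
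\[
\sum 2e^{-\chi}\le\sum_{a,a'\ge K^4}2e^{(a+a')K-aa'/K^2}=o(1).
\]
This proves the first claim. Checks on disjoint sets of pairs are independent. A union bound over all such families with total cost at least $E$ gives at most $e^{-E}\prod(1+2e^{-\chi})\le2e^{-E}$, where the product is over all checks.
\end{proof}

Call a base site $z$ \emph{faulty} if $|\hat p(\{i\},B'_z)-p(\{i\},B'_z)|>\theta/4$ for some probe $i\in S_o$. Given the weights, the positions and Steps 1 and 2, base sites are faulty independently, each with probability at most
\begin{equation}\label{eq:faulty}
2e^Ke^{-\theta^2K^4/8}\le e^{-K}.
\end{equation}

\begin{lemma}\label{lem:center}
Each site $s=(r,z)$ whose check \eqref{eq:inner} is accurate can be given a \emph{center} $X_s$ with the following properties.
\begin{enumerate}[(i)]
\item $X_s=x_i$ for some $i\in B_s$ with $p(\{i\},B'_s)\ge\theta-4/K$.
\item If $s$ and $s'$ have centers and their check \eqref{eq:outer} is accurate, then $D(X_s,X_{s'})=\|z-z'\|+O(\kappa r)$.
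\item If $s$ is a base site that is not faulty, then every attached probe lies within $O(r_0/K)$ of $X_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $\theta-p_{ij}$ are nonnegative, and their average over $B_s\times B'_s$ is at most $2/K$. They are at least $\theta/2$ when $D(x_i,x_j)>r/K$. So some $j\in B'_s$ is within $O(r/K)$ of all but a fraction $O(1/K)$ of $B_s$. By Markov's inequality, at least half of $B_s$ satisfies the inequality in (i). Choose such an $i$ within $O(r/K)$ of $j$. Then all but a fraction $O(1/K)$ of $B_s$ and of $B'_s$ lie within $O(r/K)$ of $X_s=x_i$.

In the setting of (ii), this gives
\[
p(B_s,B_{s'})=\theta\min\big(W_rW_{r'}/D(X_s,X_{s'})^d,1\big)^\gamma+O(1/K).
\]
The target value in \eqref{eq:outer} lies in $[c,\theta/2]$, so we can invert this relation to obtain (ii).

An attached probe $i'$ at a site that is not faulty has $p(\{i'\},B'_s)\ge\theta/4$. If it were farther than $Cr_0/K$ from $X_s$, with $C$ large, then $p(\{i'\},B'_s)\le\theta/8+O(1/K)$. This proves (iii).
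\end{proof}

Call a site $(r,z)$ \emph{sound} if all checks among the sites of scale $r/2$ or $r$ within distance $8r$ of $z$ are accurate. The next lemma expresses the rigidity of the maximum norm.

\begin{lemma}\label{lem:frame}
Let $s=(r,z)$ be a site with $\|z\|\le2R/K-8r$. Suppose that the sites of scale $r/2$ or $r$ within distance $8r$ of $z$ are assigned points $X_{s'}\in\mathbb R^d$. Suppose also that, for each pair of them appearing in \eqref{eq:outer}, the distance between the points equals the distance between the sites up to $O(\kappa r)$. Then there is a signed permutation matrix $\Pi_s$, the \emph{frame} of $s$, such that
\[
X_{s'}-X_s=\Pi_s(z'-z)+O(\kappa r)
\]
for all $s'=(r',z')$ with $r'\in\{r/2,r\}$ and $\|z'-z\|\le4r$.
\end{lemma}

\begin{proof}
Let $X_a^\pm$ be the point assigned to $(r,z\pm8re_a)$. There is a signed coordinate vector $f_a$ with $\langle f_a,X_a^+-X_a^-\rangle=16r+O(\kappa r)$. Consider a site at $z+y$ with $\|y\mp8re_a\|=8r\mp y_a$, and let $X$ be its point. Then
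\[
\langle f_a,X_a^+-X\rangle\le8r-y_a+O(\kappa r),\qquad \langle f_a,X-X_a^-\rangle\le8r+y_a+O(\kappa r).
\]
The left sides add up to $16r+O(\kappa r)$, so both inequalities are equalities up to $O(\kappa r)$.

This applies to $y=\pm8re_{a'}$ for $a'\ne a$. Hence $\langle f_a,X_{a'}^+-X_{a'}^-\rangle=O(\kappa r)$, and so $f_{a'}\ne\pm f_a$. Thus $\Pi_se_a=f_a$ defines a signed permutation. The same equalities apply to every $y$ with $\|y\|\le4r$, including $y=0$, which proves the claim.
\end{proof}

If $s=(r,z)$ and $s'=(r',z')$ both have frames, then
\begin{equation}\label{eq:sameframe}
\Pi_s=\Pi_{s'}\qquad\text{whenever }r'\in\{r/2,r\}\text{ and }\|z-z'\|\le3r .
\end{equation}
Indeed, both frames describe the points of $(r',z')$ and of $(r',z'+r'e_a)$, for all $a$, up to $o(r)$.

\begin{lemma}\label{lem:link}
Consider a link. Suppose there is a signed coordinate vector $f$ such that all selected probes $i$ at its start and $j$ at its end satisfy
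\[
\|x_j-x_i\|=\langle f,x_j-x_i\rangle\qquad\text{and}\qquad D(x_i,x_j)=2r_0(1+O(\kappa)).
\]
Then $\mathbb E'\hat D=D(x_{i_1},x_{j_1})+O(r_0^2/R)$, where $i_1$ and $j_1$ are the lead probes.
\end{lemma}

\begin{proof}
Since $w_iw_j<D(x_i,x_j)^d$, we have $\mathbb E'a_{ij}=(D(x_i,x_j)/(2r_0))^{-d\gamma}$. The $a_{ij}$ are independent and $\Phi$ has degree at most one in each of them, so $\mathbb E'\Phi((a_{ij}))=\Phi((\mathbb E'a_{ij}))$. The function $\lambda$ is $O(1/R)$-Lipschitz, which gives
\[
\frac{D(x_i,x_j)}{2r_0}=1+y_{ij}+O(r_0/R),\qquad y_{ij}=\frac{\lambda(x_{i_1})\langle f,x_j-x_i\rangle}{2r_0}-1=O(\kappa).
\]
Now apply Lemma~\ref{lem:poly} to $(y_{ij})$, and use $\kappa^\ell\le1/R$ and the fact that $\Phi$ is locally Lipschitz.
\end{proof}

\subsection{The loop test under the null hypothesis}
The \emph{vertices of a run} are the markers of its scaffold and its selected probes.

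\begin{prop}\label{prop:null}
Under either hypothesis, the probability that some run succeeds with $\rho=1$ at all its vertices is at most $n\exp(-k^\zeta K^{-O(1)})$. In particular, this bounds the type-I error of the loop test.
\end{prop}

\begin{proof}
Condition on the weights, the positions and the edges at connectors, and fix an anchor and a seed. If $\rho=1$ at all vertices of the run, then the edge probabilities between them are given by \eqref{eq:null}. We may then use Lemmas~\ref{lem:center} and~\ref{lem:link} with $\lambda\equiv1$, and Lemma~\ref{lem:frame} applies to the centers around a sound site.

Call a base site $z$ on a loop \emph{shadowed} if it is faulty, or if some site $(r,z')$ with $\|z'-z\|\le r$ is not sound. Call a loop \emph{clean} if it has fewer than $r_1/(Kr_0)$ shadowed sites. When $r_1=r_0$, this means that it has none.

\medskip\noindent\textbf{Part A: at least half of the loops are clean.}
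Let $\Sigma$ be the total cost of the inaccurate checks of the scaffold plus the number of faulty sites. There are at most $k$ base sites. By Lemma~\ref{lem:checks} and \eqref{eq:faulty},
\begin{equation}\label{eq:damage}
\mathbb P(\Sigma\ge E)\le2e^{-E/2}+(ke^{-K})^{E/2}\le3e^{-E/2}.
\end{equation}
An inaccurate check whose larger scale is $r$ shadows $O(r^d)$ base sites, and its cost is at least $K^{-O(1)}r^{d-\sigma}$. So there are at most $K^{O(1)}r_1^\sigma\Sigma$ shadowed sites. Each lies on at most two loops, so at most $K^{O(1)}r_1^{\sigma-1}\Sigma$ loops are not clean. If this number exceeds $N/2$, then by \eqref{eq:N} and \eqref{eq:scales},
\[
\Sigma\ge K^{-O(1)}\,k\,r_1^{1-\sigma}/L\ge K^{-O(1)}k^\zeta .
\]
By \eqref{eq:damage}, this has probability at most $\exp(-k^\zeta K^{-O(1)})$.

\medskip\noindent\textbf{Part B: a clean loop has $\mathbb E'Y_\Gamma=o(b)$.}
Let $z$ be unshadowed, and let $z_r$ be a nearest point to $z$ in $r\mathbb Z^d$. All sites $(r,z_r)$ are sound, and $\|z_r-z_{r/2}\|\le r$. By Lemma~\ref{lem:frame} and \eqref{eq:sameframe}, they all have the frame $\Pi_z$, and $\|X_{(r,z_r)}-X_z\|=O(r)$.

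Let $z'\ne z$ be unshadowed with $\|z-z'\|\le2r_1$. Take the smallest scale $r$ with $\|z-z'\|\le2r$. Then $\|z_r-z'_r\|\le3r$, and therefore
\begin{equation}\label{eq:bypass}
\Pi_z=\Pi_{z'},\qquad \|X_z-X_{z'}\|\le C\|z-z'\| .
\end{equation}

Suppose that a clean loop has $q<r_1/(Kr_0)$ shadowed sites. Consecutive unshadowed sites around the loop are within $2r_1$ of each other. By \eqref{eq:bypass}, all its unshadowed sites have the same frame $\Pi$. Put $f=\Pi e_1$. For unshadowed $z$ with lead probe $i$, let $\xi(z)=\langle f,x_i\rangle$.

If both ends of a link are unshadowed, then Lemmas~\ref{lem:center}(iii) and~\ref{lem:frame} show that its probes satisfy $x_j-x_i=\Pi v_\pm+O(\kappa r_0)$. The norm of this vector is exactly $\langle f,x_j-x_i\rangle$. By Lemma~\ref{lem:link}, $\mathbb E'\hat D$ equals the increment of $\xi$ along the link, up to $O(r_0^2/R)$.

The increments of $\xi$ between consecutive unshadowed sites sum to zero around the loop. By \eqref{eq:bypass}, those that skip shadowed sites have total size $O(qr_0)$. At most $2q$ links have a shadowed end, and they contribute $O(qr_0)$ to $Y_\Gamma$. Hence
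\[
|\mathbb E'Y_\Gamma|=O(qr_0+Lr_0/R)=O(r_1/K+r_0)=o(b).
\]

\medskip\noindent\textbf{Part C: conclusion.}
Whether a loop is clean is decided before Step 4. If at least $N/2$ loops are clean, then by Part B and \eqref{eq:hoeffding} the run succeeds with conditional probability at most
\[
\exp\Big(-\frac{cNb^2}{Lr_0}\Big)\le\exp\Big(-K^{-O(1)}\,\frac{kL^2}{R^2}\Big)\le\exp\big(-k^\zeta K^{-O(1)}\big).
\]
We add the bound of Part A and sum over at most $n$ anchors and $\exp(K^{O(1)})$ seeds. For small $\eta$, the number of seeds is absorbed in the exponent.
\end{proof}

\subsection{The loop test under the alternative hypothesis}
\begin{prop}\label{prop:alt}
Under $H_1$, some run succeeds w.h.p.
\end{prop}

\begin{proof}
By Assumption~\ref{ass:profile}, the derivative of $\varrho$ in the direction $e_2$ is positive at some point. Let $x_*$ be $R$ times this point, let $\Omega$ be the ball of radius $R$ around $x_*$, and write $\tilde x=\lambda(x_*)(x-x_*)$. For points within $O(R/K)$ of $x_*$,
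\begin{equation}\label{eq:flat}
D(x,y)=(1+O(1/K))\,\|\tilde x-\tilde y\| .
\end{equation}

\medskip\noindent\textbf{Part A: the anchor.}
W.h.p.\ $\Omega$ contains a connector with weight in $[\sqrt k,2\sqrt k]$, since their expected number is of order $k^{(3-\tau)/2}$. Let $o$ be the first one. A vertex of weight at most $k$ has expected degree $O(k)$. So the expected number of paths as in Step 1 that start in $\Omega$ is $\exp(O(\log^2k))$, and $|S_o|\le e^K$ w.h.p.

Consider a vertex in $\Omega$ with weight $w\in[K,\sqrt k]$. The number of its neighbors that are connectors in $\Omega$ with weight in $[2w,4w]$ is binomial, with mean at least $cw^{3-\tau}$. Likewise, two vertices in $\Omega$ with weights in $[\sqrt k,4\sqrt k]$ have on average at least $ck^{(3-\tau)/2}$ common neighbors that are connectors of weight at most $k$. The expected number of vertices or pairs with no such neighbor is $O(k^2\exp(-cK^{3-\tau}))=o(1)$. Repeatedly at least doubling the weight shows that, w.h.p., $S_o$ contains every marker and probe in $\Omega$ with weight in $[K,\sqrt k]$. All weights used in Steps 2 and 3 lie in this range.

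\medskip\noindent\textbf{Part B: the scaffold.}
By Lemma~\ref{lem:checks}, we may assume that all checks are accurate. For a site $(r,z)$, consider the ball $\{x:\|\tilde x-z\|\le r/(20K)\}$. The expected number of heavy markers of the required weight in it is at least
\[
c(r/K)^dK^{-1}W_r^{1-\tau}\ge cKm_r ,
\]
and the same holds for light markers. By Chernoff's bound, w.h.p.\ we can choose $B_s$ and $B'_s$ in this ball for every site. These sets are disjoint, since distinct sites have disjoint balls or disjoint weight ranges. By \eqref{eq:flat}, $p(B_s,B'_s)=\theta$, and $p(B_s,B_{s'})$ is within $O(1/K)$ of the target in \eqref{eq:outer}. So they form a scaffold. We take its seed as the seed of our run.

The run may pick a different scaffold with the same seed, which we now examine. All its sites are sound. By Lemma~\ref{lem:center}(ii), adjacent base sites have centers at distance $O(r_0)$. Starting from the seed, we find that all centers of base sites are within $O(R/K)$ of $x_*$. By \eqref{eq:flat}, Lemma~\ref{lem:frame} applies to the points $\tilde X_z$. The seed forces the frame at $0$ to be the identity, and \eqref{eq:sameframe} extends this to all base sites with $\|z\|\le R/K$. Summing along grid paths gives, for these sites,
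\begin{equation}\label{eq:bilip}
\tilde X_{z'}-\tilde X_z=z'-z+O(\kappa\|z'-z\|).
\end{equation}

\medskip\noindent\textbf{Part C: the probes.}
By \eqref{eq:faulty}, w.h.p.\ no site is faulty. A ball of radius $r_0/K^2$ contains on average at least $cK^6$ probes with weight in $[W_{r_0},2W_{r_0}]$. By a union bound over a finer grid, w.h.p.\ every such ball in $\Omega$ contains at least $m_*$ of them. By Lemma~\ref{lem:center}(i), such a probe $i$ within $r_0/K^2$ of $X_z$ has $p(\{i\},B'_z)\ge\theta-O(1/K)$, so it is attached to $z$. By Lemma~\ref{lem:center}(iii) and \eqref{eq:bilip}, no probe is selected twice. Thus Step 3 does not fail, and Lemma~\ref{lem:link} applies to every link with $f=e_1$.

\medskip\noindent\textbf{Part D: the loops.}
Fix a loop, and join the positions of its lead probes by line segments. This gives two polygonal paths with the same endpoints, along which the first coordinate increases. Parametrize them by that coordinate as $\pi_+(t)$ and $\pi_-(t)$. The $D$-length of each segment equals the integral of $\lambda(\pi_\pm(t))\dd t$ over it, up to $O(r_0^2/R)$. Hence
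\[
\mathbb E'Y_\Gamma=\int\big(\lambda(\pi_+(t))-\lambda(\pi_-(t))\big)\dd t+O(Lr_0/R).
\]
By \eqref{eq:bilip}, $\pi_+(t)-\pi_-(t)=T(t)e_2+O(\kappa L)$, where $T\ge0$ is a tent function with integral of order $L^2$. Within $O(R/K)$ of $x_*$ we have $\nabla\lambda=\nabla\lambda(x_*)+o(1/R)$, and $\partial_2\lambda(x_*)\ge c/R$. It follows that $\mathbb E'Y_\Gamma\ge cL^2/R=cKb$, uniformly over the loops. By \eqref{eq:hoeffding} and \eqref{eq:scales}, some loop has $Y_\Gamma<b$ with probability at most $ke^{-cK}=o(1)$.
\end{proof}

\subsection{Proofs of the remaining statements}
\begin{proof}[Proof of Theorems~\ref{thm:detect}(ii), \ref{thm:evidence} and~\ref{thm:identify}(ii)]
The assumption on $k$ says that $\log n\le k^{\zeta/(1+\varepsilon\zeta)}$. For all small $\eta$, Propositions~\ref{prop:null} and~\ref{prop:alt} therefore show that the loop test has power tending to one and type-I error at most $\exp(-k^{\zeta-O(\eta)})$. Its definition does not involve $\varrho$. This proves Theorem~\ref{thm:detect}(ii).

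By the data-processing inequality, every test $\psi$ satisfies
\[
P_1(\psi=1)\log\frac1{P_0(\psi=1)}\le\KL(P_1\|P_0)+\log2 .
\]
Applied to the loop test with $\eta$ arbitrarily small, this gives $\KL(P_1\|P_0)\ge k^{\zeta-o(1)}$. Proposition~\ref{prop:KL} gives the matching upper bound. The same inequality then shows that every test of power at least $1/2$ has type-I error at least $\exp(-k^{\zeta+o(1)})$. This proves Theorem~\ref{thm:evidence}.

Finally, let $\hat V$ be the set of vertices of the first successful run, or the empty set if there is none. Its size is at most $C\sum_r(R/(Kr))^dm_r\le k$. Under $H_1$, a successful run exists w.h.p.\ by Proposition~\ref{prop:alt}. By Proposition~\ref{prop:null}, w.h.p.\ every successful run has a vertex $i$ with $\rho(x_i)\ne1$, and such a vertex belongs to $V_C$.
\end{proof}

\appendix
\section{An auxiliary result}
A single edge gives an unbiased estimate of its own probability, but not of its length. The following lemma removes the bias to any fixed order when the lengths are additive.

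\begin{lemma}\label{lem:poly}
Let $g>0$ and let $\ell\ge1$ be an integer. There are an integer $m_*$ and a polynomial $\Phi$ in the variables $(a_{ij})_{i,j\le m_*}$, of degree at most one in each variable, with the following property. If $y_{ij}=\beta_j-\alpha_i$ for real numbers $\alpha_i,\beta_j$, and $\bar y=\max|y_{ij}|\le1/2$, then
\[
\Phi\Big(\big((1+y_{ij})^{-g}\big)_{i,j}\Big)=y_{11}+O(\bar y^{\,\ell+1}).
\]
\end{lemma}

\begin{proof}
Write $(1-(1+y)^{-g})/g=y+\sum_{v\ge2}c_vy^v$. For $\ell=1$, take $\Phi=(1-a_{11})/g$.

Suppose that $\Phi$ works for $\ell$. For $2\le u\le\ell+2$ and $(i,j)\in\{(1,u),(u,u),(u,1)\}$, let $\Phi^{(i,j)}$ be a copy of $\Phi$ with first row $i$ and first column $j$. Give its other rows and columns indices larger than $\ell+2$ that no other copy uses. Then the copies involve disjoint sets of variables, and none involves $a_{11}$. Since $y_{1u}-y_{uu}+y_{u1}=y_{11}$, the polynomial
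\[
\Psi_u=\Phi^{(1,u)}-\Phi^{(u,u)}+\Phi^{(u,1)}
\]
takes the value $y_{11}+O(\bar y^{\,\ell+1})$. A product of $v\ge2$ distinct $\Psi_u$ therefore takes the value $y_{11}^v+O(\bar y^{\,\ell+2})$. So
\[
\frac{1-a_{11}}g-\sum_{v=2}^{\ell+1}c_v\prod_{u=2}^{v+1}\Psi_u
\]
has degree at most one in each variable and works for $\ell+1$.
\end{proof}

\end{document}
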